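# Robust GANs without an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generative adversarial networks whose discriminator scores are perturbed before they reach the generator. Xu, Li and Jegelka proved that certain losses still identify the data distribution if the discriminator is optimal among all functions and its score is left unchanged with probability above 1/2. We remove both requirements by adding a random output layer to the discriminator and giving the generator a two-sample loss. For every discriminator, the adversary can then only multiply the generator's objective by a constant. In the model of Xu et al., this constant is positive unless every perturbation is a constant function, in which case learning is impossible. We also show that both changes are needed. We find the exact honesty threshold of every pair of increasing losses in the original formulation, and we prove that the optimal threshold for two-sample objectives with $d$ possible output layers is $1/(d+1)$. Finally, we give convergence guarantees for backpropagation against adversaries that adapt during training.

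## 1 Introduction

The generator of a GAN [2] learns about the data only through the scores of a discriminator. Xu, Li and Jegelka [1] asked what remains possible when these scores are corrupted. Their adversary holds finitely many differentiable maps $\psi_i:[0,1]\to[0,1]$ and applies a randomly chosen one to each score. Their main theorem [1, Theorem 6] gives a class of losses for which the optimal generator is the data distribution whenever the identity map has probability above $1/2$.

To our knowledge, this is still the strongest guarantee in their model. It has three limitations. It requires an honest majority. It requires a discriminator that is optimal among all functions. And it describes a minimizer rather than a training procedure, whose analysis is left open in [1].

We address all three. A distorted score is still useful if its distribution differs between real and generated samples, so we let the generator minimize that difference. An adversary can cancel the difference for a particular encoding of the scores. To cancel it for almost every encoding, it must discard its input entirely. We therefore let the discriminator choose its encoding at random. The generator is never told the encoding, and neither player knows the adversary.

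**Contributions.** (1) We give one GAN formulation that is robust to every adversary of [1] having at least one nonconstant perturbation. This condition is necessary. The result holds for restricted and suboptimal discriminators (Theorem 4). (2) With ideal discriminators, the same formulation tolerates sample-dependent adversaries at any positive level of honesty (Theorem 5). (3) We determine exactly when the formulation of [1] is robust, which recovers its main theorem and supplies a converse (Theorem 6). We also determine how many encodings a given level of honesty requires (Theorem 7). (4) We bound the training time of backpropagation against adaptive adversaries (Theorem 9).

**Further Related Work.** Other work on robust GANs treats corrupted training labels [3] or attacks on the discriminator's input [4]. Dong and Yang [5] give necessary conditions and sufficient conditions for an uncorrupted adversarial loss to identify the data distribution. In classification, symmetric losses tolerate label noise [6], and the determinant-based criterion of [7] is only rescaled by it. The latter is the closest precedent for our invariance. It needs an invertible noise matrix on a finite label set, whereas our channel only has to be nonconstant.

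We use several existing tools. The generator's loss is the maximum mean discrepancy [8], which MMD GANs apply to learned features [9]. Adding uniform noise and clipping is a piecewise linear relaxation of a Bernoulli variable, as studied by Andriyash et al. [10], who observed that it gives unbiased gradients for a single variable. Private randomization against an oblivious channel is a familiar idea in coding theory [11]. Our nonconvex convergence proof adapts the Moreau envelope arguments of [12, 13].

## 2 Failure of Additive Losses for Simple Adversaries

Let $P$ be the data distribution and $Q$ the generator's distribution on a Euclidean space $\mathcal X$. Let $p,q$ be their densities with respect to $\mu=P+Q$, so that $p+q=1$ and $\mathrm{TV}(P,Q)=\frac12\int|p-q|\,d\mu$. A discriminator is a measurable map $D:\mathcal X\to[0,1]$. In [1], the discriminator maximizes

$$
\mathbb E_P f_D(D(x))+\mathbb E_Q f_D(1-D(x)). \tag{2.1}
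$$

The generator receives a randomly perturbed score $\Phi(D(x))$ and minimizes

$$
V_\Phi(Q,D)=\mathbb E_{P,\Phi}\, f_G(\Phi(D(x)))+\mathbb E_{Q,\Phi}\, f_G(1-\Phi(D(x))). \tag{2.2}
$$

We call these objectives *additive*. Let $\mathcal H$ be the set of strictly increasing differentiable functions on $[0,1]$ with $f(1-t)=-f(t)$. Framework 1 of [1] takes $f_D=\log$ and $f_G\in\mathcal H$, and its optimal discriminator is $D=p$. Framework 2, the subject of the main theorem, takes $f_D,f_G\in\mathcal H$. Its optimal discriminators equal $1$ where $p>q$ and $0$ where $p<q$.

Both hypotheses of that theorem matter.

**Lemma 1.** *Let $f_D,f_G\in\mathcal H$ and $0<\alpha<1$.*

1. *Suppose $\Phi(y)$ equals $y$ with probability $\alpha$ and $1-y$ otherwise. For an optimal $D$,*
$$V_\Phi(Q,D)=2(2\alpha-1)f_G(1)\,\mathrm{TV}(P,Q).$$
2. *Suppose (2.1) is maximized over 1-Lipschitz discriminators on $\mathbb R$. There are $P\ne Q$, an optimal $D$, and a smooth $\psi$ such that applying $\psi$ with probability $1-\alpha$ gives $V_\Phi(Q,D)<0=V_\Phi(P,\cdot)$.*

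Thus frequent flipping rewards the generator for moving away from the data. With a Lipschitz discriminator, arbitrarily rare perturbations can displace the optimum.

## 3 GAN with a Keyed Discriminator

### 3.1 Informative Adversaries

We allow a larger class of adversaries than [1].

**Definition 2 (Adversary).** An *adversary* is a Markov kernel $\Phi$ from $[0,1]$ to itself. It replaces each score $y$, independently, by a draw from $\Phi(y,\cdot)$. It is *elementary* if $\Phi(y,\cdot)=\sum_i w_i\delta_{\psi_i(y)}$ for finitely many differentiable maps $\psi_i$ and weights $w_i>0$.

**Definition 3 (Honest and Informative Adversaries).** An adversary is *$\alpha$-honest* if $\Phi(y,\{y\})\ge\alpha$ for all $y$. It is *informative* if there is no probability measure $\nu$ such that $\Phi(y,\cdot)=\nu$ for Lebesgue-almost every $y$.

The adversaries covered by [1] are elementary and $\alpha$-honest for some $\alpha>1/2$. An informative adversary need not be honest at all. For example, it may always return $(1-y)^2$.

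### 3.2 The Keyed Formulation

Fix $b>0$ and set
$$k(y,y')=\exp(-\pi(y-y')^2/b^2),\qquad \operatorname{clip}(t)=\min(1,\max(0,t)).$$
The discriminator $D$ may be trained by any method. Feedback is produced as follows.

1. The discriminator privately draws a *key* $(U_0,U_1)$, uniform on $[0,1]^2$.
2. Two real and two generated samples are drawn independently. For each sample $x$, the discriminator draws a fresh $T$, uniform on $[-1,1]$, and sends
$$U_0+(U_1-U_0)\operatorname{clip}(D(x)+T)\in[0,1]. \tag{3.1}$$
3. The four scores pass through $\Phi$. The generator receives $Y_1,Y_2$ for the real samples and $W_1,W_2$ for the generated ones. Its loss is
$$\ell=k(Y_1,Y_2)+k(W_1,W_2)-k(Y_1,W_2)-k(W_1,Y_2). \tag{3.2}$$

The generator minimizes $L_\Phi(Q,D)=\mathbb E\,\ell$. As in [1], it receives one number in $[0,1]$ per sample, and real and generated samples pass through the same adversary. The adversary may be chosen with full knowledge of $P$, $Q$, $D$ and the protocol, but before the key is drawn.

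## 4 Robustness against All Informative Adversaries

Let $\varphi(y)=k(y,\cdot)$ be the feature map into the reproducing kernel Hilbert space of $k$. Then $\langle\varphi(y),\varphi(y')\rangle=k(y,y')$ and $\|\varphi(y)\|=1$. We use the standard fact that, for a Gaussian kernel, the map $\nu\mapsto\int\varphi\,d\nu$ is injective on probability measures [14]. With $U$ uniform on $[0,1]$, define

$$
m(y)=\int\varphi(z)\,\Phi(y,dz),\qquad c(\Phi)=\mathbb E\|m(U)-\mathbb E\,m(U)\|^2\in[0,1].
$$

Write $\Delta(Q,D)=\mathbb E_PD-\mathbb E_QD$ for the discriminator's advantage.

**Theorem 4 (Main Theorem).** *For every adversary $\Phi$, all distributions $P,Q$, and every discriminator $D$,*

$$
L_\Phi(Q,D)=\tfrac12\,c(\Phi)\,\Delta(Q,D)^2. \tag{4.1}
$$

*Moreover:*

1. *$c(\Phi)>0$ if and only if $\Phi$ is informative.*
2. *An elementary adversary is informative if and only if one of its maps $\psi_i$ is nonconstant.*
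3. *If $\Phi$ is $\alpha$-honest with $\alpha>0$, then it is informative and $c(\Phi)\ge(\alpha-b)_+^2$.*

*Consequently, let $\Phi$ be informative and let $Q\mapsto D_Q$ be any rule for choosing the discriminator. Over any family of generators, $L_\Phi(Q,D_Q)$ has the same minimizers as it has without an adversary. If the family contains $P$ and $\Delta(Q,D_Q)\ne0$ for all $Q\ne P$, then the unique minimizer is $Q=P$.*

For elementary adversaries the hypothesis cannot be weakened. If every $\psi_i$ is constant, the feedback is independent of the data, and no formulation can learn $P$.

The condition on $D_Q$ asks only for a nonzero advantage. It holds for the usual choices:

| Discriminator $D_Q$ | $\Delta(Q,D_Q)$ |
|---|---|
| Optimal in Framework 2 of [1] | $\mathrm{TV}(P,Q)$ |
| Optimal in Framework 1 of [1], or in the standard GAN | $\frac12\int(p-q)^2\,d\mu$ |
| Optimal Wasserstein critic [15] on a domain of diameter at most 1, shifted into $[0,1]$ | The 1-Wasserstein distance |

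In particular, neither failure in Lemma 1 occurs. Since (4.1) is an identity, there is also no loss in approximation quality when the generator cannot represent $P$.

The bound in part 3 is sharp as $b\to0$. Since $c(\mathrm{id})\le1$, it gives $L_\Phi\ge(\alpha-b)_+^2L_{\mathrm{id}}$. Now consider the adversary that keeps its input with probability $\alpha$ and otherwise returns $0$. It multiplies every difference of probability measures by $\alpha$. For any encoding and any bounded kernel, it therefore multiplies the squared mean discrepancy by exactly $\alpha^2$.

For ideal discriminators, we can also let the adversary inspect the sample.

**Theorem 5.** *Suppose the score of sample $x$ passes through an $\alpha$-honest adversary $\Phi_x$, where $\alpha>0$ and the family is jointly measurable. Suppose $(2D-1)(p-q)\ge0$ holds $\mu$-almost everywhere. Then the expected loss $L$ is zero if $Q=P$, and there is an $\alpha$-honest adversary $\bar\Phi$ with*
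$$L\ge\tfrac12\,c(\bar\Phi)\,\Delta(Q,D)^2 .$$
*In particular, with an optimal discriminator from either framework of [1], the unique optimal generator is $P$.*

*Proof of Theorems 4 and 5 (Sketch).* Given the key, the law of (3.1) is an affine function of $D(x)$. A Markov kernel acts linearly on laws, so it preserves this property. The real and generated mean features therefore differ by $\frac12\Delta\,(m(U_1)-m(U_0))$. Squaring and averaging gives (4.1). A sample-dependent adversary adds a second term. That term is symmetric in $(U_0,U_1)$ while the signal is antisymmetric, so the two cannot cancel. Appendix A contains complete proofs of all results. ∎

## 5 Exact Thresholds for Simpler Formulations

### 5.1 Additive Objectives

Let $f_D,f_G:[0,1]\to[-\infty,\infty)$ be continuous and strictly increasing, which allows the logarithm. Call the pair *$\alpha$-robust* if
$$V_\Phi(Q,D)>V_\Phi(P,D')$$
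for all $P\ne Q$, all $\alpha$-honest $\Phi$, and all unrestricted maximizers $D,D'$ of (2.1) for the generators $Q,P$, respectively. Put
$$J_\eta(t)=\eta f_D(t)+(1-\eta)f_D(1-t),$$
with the convention $0\cdot(-\infty)=0$. Let $\tau\in[\frac12,1]$ be the largest maximizer of $J_{1/2}$.

**Theorem 6.** *Let $0<\alpha<1$. If $f_G(t)+f_G(1-t)$ is not constant, the pair is not $\alpha$-robust. Otherwise, shift $f_G$ so that this constant is zero, and put*
$$\alpha^*=\frac{f_G(1)}{f_G(1)+f_G(\tau)}\in[\tfrac12,1].$$
*The pair is $\alpha$-robust if $\alpha>\alpha^*$ and is not if $\alpha<\alpha^*$. At $\alpha=\alpha^*$, it is $\alpha$-robust exactly when $\tau$ maximizes none of the functions $J_\eta$ with $\eta>1/2$. Every failure is witnessed by an elementary adversary on two-point distributions. No pair is $\alpha$-robust for $\alpha\le1/2$.*

For $f_D,f_G\in\mathcal H$ we have $\tau=1$ and $\alpha^*=1/2$, which recovers the main theorem of [1]. The same threshold holds for every convex $f_D$. For $f_D=\log$ we have $\tau=1/2$ and $\alpha^*=1$. Thus Framework 1 tolerates no positive rate of unrestricted perturbations.

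### 5.2 The Number of Keys

We next allow arbitrary encodings and objectives. A *$d$-key scheme* assigns to each pair $(P,Q)$ Markov kernels $R_1^{P,Q},\dots,R_d^{P,Q}$ from $\mathcal X$ to $[0,1]$. These kernels include the discriminator and any noise drawn separately for each sample. The generator's objective is any fixed function of the $2d$ feedback laws
$$PR_j^{P,Q}\Phi,\qquad QR_j^{P,Q}\Phi\qquad(1\le j\le d).$$
The scheme is *two-sample* if the objective vanishes whenever these two laws agree for every $j$. It is *$\alpha$-robust* if, for all $P\ne Q$ and all $\alpha$-honest $\Phi$, the objective is strictly larger for the generator $Q$ than for the generator $P$.

**Theorem 7.** *An $\alpha$-robust two-sample scheme with $d$ keys exists if and only if $\alpha>1/(d+1)$. No $d$-key scheme of any kind is $\alpha$-robust for $\alpha\le1/(2d+1)$.*

Framework 2 is a two-sample scheme with one key, so the honest majority in [1] is the case $d=1$. An additive loss that does not see the key also gives a one-key scheme, because the key can be averaged into the encoding. Hence robustness at every positive level of honesty needs both features of Section 3.2: infinitely many keys and a nonadditive loss.

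The lower bounds come from the following construction.

**Lemma 8.** *Let $\sigma_1,\dots,\sigma_d$ be finite signed Borel measures on $[0,1]$, each of total mass zero. There is a $\frac1{d+1}$-honest adversary $\Phi$ with $\sigma_j\Phi=0$ for every $j$. If the measures have finite support, $\Phi$ can be chosen elementary.*

## 6 Extension to Gradient-Based Training

In the experiments of [1], gradients are backpropagated through the adversary. We analyze this procedure for the loss (3.2).

Let $G_\theta$ be a generator with law $Q_\theta$, let $\Theta$ be a nonempty compact convex set of Euclidean parameters, and let $\mathcal D$ be a class of discriminators. Assume that, for every $D\in\mathcal D$ and latent vector $z$, the map $\theta\mapsto D(G_\theta(z))$ has a $\beta$-Lipschitz gradient of norm at most $M$, where $M>0$. The uncorrupted objective is
$$F(\theta)=\sup_{D\in\mathcal D}F_D(\theta),\qquad F_D(\theta)=\tfrac12\Delta(Q_\theta,D)^2 .$$
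Since $|\Delta|\le1$, each $\nabla F_D$ is Lipschitz with constant $\rho=M^2+\beta$. Thus $F+\frac\rho2\|\cdot\|^2$ is convex, and the problem
$$\hat F(\theta)=\min_{\theta'\in\Theta}\big\{F(\theta')+\rho\|\theta'-\theta\|^2\big\}$$
has a unique solution $\hat\theta$. Following [12], we measure stationarity by $s(\theta)=2\rho\|\theta-\hat\theta\|$.

Start from $\theta_0\in\Theta$. Step $t$ proceeds as follows.

1. The discriminator picks $D_t\in\mathcal D$ with $F_{D_t}(\theta_t)\ge F(\theta_t)-\xi$.
2. The adversary sees $D_t$ and the entire history, including all earlier keys. It picks an elementary $\Phi_t$ with $c(\Phi_t)\ge c_0>0$ whose maps satisfy $|\psi_i'|\le\Lambda$.
3. A fresh key and fresh samples are drawn. The generator computes $g_t=\nabla_\theta\ell$ and projects $\theta_t-\gamma g_t$ onto $\Theta$ to obtain $\theta_{t+1}$.

**Theorem 9.** *Let $B=8\Lambda M/b$, and let $\mathbb E_t$ condition on everything preceding the draws in step $t$. Almost surely, $g_t$ exists, $\|g_t\|\le B$, and*
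$$\mathbb E_t\,g_t=c(\Phi_t)\nabla F_{D_t}(\theta_t). \tag{6.1}$$
*For every $\varepsilon>0$:*

1. *With $\gamma=c_0\varepsilon^2/(8\rho B^2)$, the first time $N$ at which $s(\theta_N)^2\le\varepsilon^2+8\rho\xi$ satisfies*
$$\mathbb EN\le\frac{32\rho B^2}{c_0^2\varepsilon^4}.$$
2. *Suppose $\xi=0$ and $F$ is convex on $\Theta$, with minimizer $\theta^*$. With $\gamma=c_0\varepsilon/B^2$, the first time $N$ at which $F(\theta_N)\le F(\theta^*)+\varepsilon$ satisfies*
$$\mathbb EN\le\frac{B^2\|\theta_0-\theta^*\|^2}{c_0^2\varepsilon^2}.$$

The adversary changes the length of the expected gradient but not its direction. It also does not amplify the discriminator's error $\xi$. Against $\alpha$-honest adversaries, one may take $b=\alpha/2$ and $c_0=\alpha^2/4$, so both bounds are polynomial in $1/\alpha$. We do not claim that the exponents are optimal.

## 7 Conclusion

The honest majority required in [1] is a property of the formulation used there. A private key and a two-sample loss give robustness to every adversary in that model whose output depends on its input, and the guarantee carries over to restricted discriminators and to backpropagation. The current key must remain hidden: an adversary who knows it can erase the signal by swapping $U_0$ and $U_1$ with probability $1/2$. Our results are theoretical, and the practical cost of the added gradient variance remains to be measured.

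# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Whenever $f_G(1-t)=-f_G(t)$, the objective (2.2) can be written as

$$
V_\Phi(Q,D)=\int\bar f(D)\,(p-q)\,d\mu,\qquad \bar f(y)=\int f_G(z)\,\Phi(y,dz). \tag{A.1}
$$

In particular, it vanishes at $Q=P$.

For part 1, $\bar f=(2\alpha-1)f_G$, and an optimal $D$ satisfies $f_G(D)(p-q)=f_G(1)|p-q|$. Substituting in (A.1) gives the claim.

For part 2, take $P=\delta_0$ and $Q=\delta_r$ with $r>0$. The objective (2.1) equals $f_D(D(0))-f_D(D(r))$. It attains its maximum by compactness, and a maximizer has $0<D(0)-D(r)\le r$. Choose a smooth $\psi:[0,1]\to[0,1]$ with $\psi(D(0))=0$ and $\psi(D(r))=1$. Then
$$V_\Phi(Q,D)=\alpha\big[f_G(D(0))-f_G(D(r))\big]-2(1-\alpha)f_G(1).$$
Since $f_G$ is uniformly continuous and $f_G(1)>0$, this is negative for small $r$. ∎

### A.2 Proof of Theorem 4

Fix a key $(u_0,u_1)$. Let $\lambda_{u_0,u_1}$ be the uniform law on the segment between $u_0$ and $u_1$.

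For $t\in[0,1]$, the variable $t+T$ is at most $0$ with probability $(1-t)/2$ and at least $1$ with probability $t/2$. It has density $1/2$ on $(0,1)$. Given $x$, the score (3.1) therefore has law
$$\frac{1-D(x)}2\,\delta_{u_0}+\frac{D(x)}2\,\delta_{u_1}+\frac12\,\lambda_{u_0,u_1}.$$
After the adversary acts, the mean of its feature vector is

$$
h(x)=\frac{1-D(x)}2\,m(u_0)+\frac{D(x)}2\,m(u_1)+\frac12\int m\,d\lambda_{u_0,u_1}. \tag{A.2}
$$

The loss factors as $\ell=\langle\varphi(Y_1)-\varphi(W_1),\,\varphi(Y_2)-\varphi(W_2)\rangle$. Given the key, the two factors are independent and identically distributed. Hence

$$
\mathbb E[\ell\mid u_0,u_1]=\Big\|\int h\,d(P-Q)\Big\|^2. \tag{A.3}
$$

Terms of (A.2) that do not depend on $x$ integrate to zero, so
$$\int h\,d(P-Q)=\tfrac12\Delta(Q,D)\,\big(m(u_1)-m(u_0)\big).$$
Since $U_0$ and $U_1$ are independent and uniform, $\mathbb E\|m(U_1)-m(U_0)\|^2=2c(\Phi)$. This proves (4.1).

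*Part 1.* We have $c(\Phi)=0$ exactly when $m$ is constant almost everywhere. By injectivity of the kernel embedding, this holds exactly when $\Phi(y,\cdot)$ is constant almost everywhere.

*Part 2.* If all the $\psi_i$ are constant, $\Phi$ is not informative. Conversely, suppose $\Phi(y,\cdot)=\nu$ for almost every $y$. Then $\nu$ has a finite support $S$, and each $\psi_i$ maps a dense subset of $[0,1]$ into $S$. By continuity it maps all of $[0,1]$ into $S$, and by connectedness it is constant.

*Part 3.* If $\Phi$ were $\alpha$-honest and not informative, the common law $\nu$ would have infinitely many atoms of mass at least $\alpha$. This is impossible.

For the bound, put $\bar m=\mathbb E\,m(U)$. Since $k\ge0$ and $k(y,y)=1$,
$$\langle m(y),\varphi(y)\rangle=\int k(y,z)\,\Phi(y,dz)\ge\alpha .$$
For every $z$, we have $\langle\varphi(z),\mathbb E\varphi(U)\rangle\le\int_{\mathbb R}k(z,u)\,du=b$. As $\bar m$ is an average of vectors $\varphi(z)$, it follows that $\langle\bar m,\mathbb E\varphi(U)\rangle\le b$. By Cauchy–Schwarz,
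$$\alpha-b\le\mathbb E\langle m(U)-\bar m,\varphi(U)\rangle\le\sqrt{c(\Phi)} .$$

The statements about minimizers follow from (4.1), since $c(\Phi)$ and $c(\mathrm{id})$ are positive and $\Delta(P,D)=0$ for every $D$. ∎

*Remark.* The objective (2.2) is unchanged if an elementary adversary draws one map for the whole batch, so the model of [1] also admits that reading. Conditioning on the map gives (4.1) with the constant $\sum_iw_i\,c(\psi_i)$. By convexity this is at least $c(\Phi)$, so the robustness conclusions of Theorem 4 hold under either reading.

### A.3 Proof of Theorem 5

Define $m_x$ from $\Phi_x$ as $m$ was defined from $\Phi$. Equations (A.2) and (A.3) hold with $m_x$ in place of $m$. In particular, $L=0$ when $Q=P$. Split $h(x)=h_+(x)+h_-(x)$, where
$$
\begin{aligned}
h_+(x)&=\tfrac14\big(m_x(u_0)+m_x(u_1)\big)+\tfrac12\int m_x\,d\lambda_{u_0,u_1},\\
h_-(x)&=\tfrac14\big(2D(x)-1\big)\big(m_x(u_1)-m_x(u_0)\big).
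\end{aligned}
$$
Let $H_\pm=\int h_\pm\,d(P-Q)$. Exchanging $u_0$ and $u_1$ preserves $H_+$, negates $H_-$, and preserves the law of the key. Thus $\mathbb E\langle H_+,H_-\rangle=0$, and
$$L=\mathbb E\|H_+\|^2+\mathbb E\|H_-\|^2\ge\mathbb E\|H_-\|^2.$$

By hypothesis, $d\omega=(2D-1)(p-q)\,d\mu$ is a nonnegative measure. Its mass is $2\Delta$, where $\Delta=\Delta(Q,D)$. If $\Delta=0$, the claim holds with $\bar\Phi=\mathrm{id}$. Otherwise, set
$$\bar\Phi=\frac1{2\Delta}\int\Phi_x\,\omega(dx).$$
This is an average of $\alpha$-honest kernels, so it is $\alpha$-honest. If $\tilde m$ is its mean feature map, then $H_-=\frac12\Delta\,(\tilde m(u_1)-\tilde m(u_0))$. Therefore $\mathbb E\|H_-\|^2=\frac12c(\bar\Phi)\Delta^2$.

Finally, $c(\bar\Phi)>0$ by Theorem 4. The optimal discriminators of both frameworks satisfy the sign hypothesis and have $\Delta>0$ whenever $Q\ne P$. ∎

### A.4 Proof of Theorem 6

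*Optimal discriminators.* The objective (2.1) equals $\int J_{p(x)}(D(x))\,d\mu$. Hence $D$ is optimal exactly when $D(x)$ maximizes $J_{p(x)}$ almost everywhere. For $\eta>1/2$, write
$$J_\eta=2(1-\eta)J_{1/2}+(2\eta-1)f_D,$$
and let $t_\eta$ be any maximizer. This identity gives $J_\eta(t)<J_\eta(\tau)$ for $t<\tau$, so $t_\eta\ge\tau$. For $\eta<1$ it also gives
$$0\le2(1-\eta)\big[J_{1/2}(\tau)-J_{1/2}(t_\eta)\big]\le(2\eta-1)\big[f_D(1)-f_D(\tau)\big].$$
As $\eta\downarrow1/2$, every limit point of $t_\eta$ therefore maximizes $J_{1/2}$ and is at least $\tau$. Thus $t_\eta\to\tau$.

Since $J_{1-\eta}(1-t)=J_\eta(t)$, every optimal discriminator satisfies, almost everywhere,
$$D\ge\tau\ \text{ on }\{p>q\},\qquad D\le1-\tau\ \text{ on }\{p<q\}. \tag{A.4}$$

*Sufficiency.* Suppose $f_G(t)+f_G(1-t)=0$ for all $t$. Put $\kappa=\alpha f_G(\tau)-(1-\alpha)f_G(1)$, which has the sign of $\alpha-\alpha^*$. For an $\alpha$-honest adversary,
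$$|\bar f(y)-\alpha f_G(y)|\le(1-\alpha)f_G(1).$$
By (A.4), $\bar f(D)\ge\kappa$ on $\{p>q\}$ and $\bar f(D)\le-\kappa$ on $\{p<q\}$. Then (A.1) gives
$$V_\Phi(Q,D)\ge2\kappa\,\mathrm{TV}(P,Q),\qquad V_\Phi(P,D')=0.$$
This proves robustness for $\alpha>\alpha^*$. If $\tau$ maximizes no $J_\eta$ with $\eta>1/2$, the inequalities in (A.4) are strict. Then $V_\Phi(Q,D)>0$ for $Q\ne P$ also when $\kappa=0$.

*Necessity.* On two points, take
$$P=(\eta,1-\eta),\quad Q=(1-\eta,\eta),\quad D=(t_\eta,1-t_\eta),\quad D'\equiv\tau .$$
Both discriminators are optimal. If $t_\eta=1/2$ for some $\eta>1/2$, then $D=D'\equiv1/2$. The two objective values then agree, and the pair is not robust. So assume $t_\eta>1/2$, which implies $1-t_\eta\notin\{t_\eta,\tau\}$. The adversary will apply the identity with probability $\alpha$ and a smooth map $\psi$ otherwise.

First suppose that $S(t)=f_G(t)+f_G(1-t)$ is not constant. If $f_G(0)=-\infty$, the choice $\psi\equiv0$ makes both objective values $-\infty$. Otherwise, pick $y_-,y_+$ with $S(y_-)<S(y_+)$, and choose $\psi$ with
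$$\psi(t_\eta)=\psi(\tau)=y_+,\qquad\psi(1-t_\eta)=y_-.$$
Then $V_\Phi(P,D')=\alpha S(\tau)+(1-\alpha)S(y_+)$. As $\eta\downarrow1/2$,
$$V_\Phi(Q,D)\to\alpha S(\tau)+(1-\alpha)\frac{S(y_+)+S(y_-)}2,$$
which is strictly smaller. The pair is therefore not robust.

Now suppose $S\equiv0$. Choose $\psi(t_\eta)=0$ and $\psi(1-t_\eta)=1$. By (A.1),
$$V_\Phi(Q,D)=2(2\eta-1)\big[\alpha f_G(t_\eta)-(1-\alpha)f_G(1)\big].$$
If $\alpha<\alpha^*$, this is negative for $\eta$ near $1/2$. If $\alpha=\alpha^*$ and $t_\eta=\tau$ is possible, it is zero. Robustness fails in both cases.

Finally, $\alpha^*\ge1/2$, with equality only if $\tau=1$. In that case $\tau$ maximizes $J_1$. Hence no pair is robust for $\alpha\le1/2$. ∎

### A.5 Proof of Lemma 8

*Finite support.* Suppose the measures are supported on a nonempty finite set $S$. For $y\in S$, put $a_y=(\sigma_1(\{y\}),\dots,\sigma_d(\{y\}))\in\mathbb R^d$. The cone
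$$C=\Big\{v\in\mathbb R_{\ge0}^S:\ \sum_yv_ya_y=0\Big\}$$
contains the all-ones vector $\mathbf 1$, because each $\sigma_j$ has mass zero.

If $v\in C$ is nonzero, then $0$ lies in the convex hull of $\{a_y:v_y>0\}$. By Carathéodory's theorem, there is a nonzero $v'\in C$ supported on at most $d+1$ points of the support of $v$. Subtracting the largest multiple of $v'$ that preserves nonnegativity shrinks the support of $v$. Starting from $\mathbf 1$ and repeating, we obtain a finite decomposition $\mathbf 1=\sum_iv^i$, where each $v^i\in C$ has a nonempty support $S_i$ of size at most $d+1$.

For $y\in S$, define
$$\Phi(y,\cdot)=\sum_iv^i_y\operatorname{Unif}(S_i).$$
This is a probability measure. Since $v_y^i>0$ implies $y\in S_i$, it gives $y$ mass at least $1/(d+1)$. Moreover,
$$\sum_ya_y\Phi(y,\cdot)=\sum_i\Big(\sum_yv_y^ia_y\Big)\operatorname{Unif}(S_i)=0 .$$
Thus there is a stochastic matrix $K$ with

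$$
\Phi=\frac1{d+1}\,\mathrm{id}+\frac d{d+1}\,K,\qquad \sigma_jK=-\frac{\sigma_j}d\quad(1\le j\le d). \tag{A.5}
$$

A stochastic matrix is a convex combination of maps $S\to S$, and each such map extends to a smooth map $[0,1]\to[0,1]$. This gives an elementary adversary.

*General measures.* Let $r_n(y)=\lfloor ny\rfloor/n$. Apply the finite case to the pushforwards of the $\sigma_j$ under $r_n$. This gives stochastic matrices $K_n$ on $\{0,1/n,\dots,1\}$, as in (A.5).

Choose a probability measure $\nu$ with respect to which every $\sigma_j$ has a density $e_j\in L^1(\nu)$. Define probability measures on $[0,1]^2$ by
$$\Gamma_n(dy,dz)=\nu(dy)\,K_n(r_n(y),dz).$$
For every continuous $f$,

$$
\int e_j(y)f(z)\,d\Gamma_n=-\frac1d\int f(r_n(y))\,\sigma_j(dy). \tag{A.6}
$$

By compactness, a subsequence of $(\Gamma_n)$ converges weakly to some $\Gamma$. All these measures, including $\Gamma$, have first marginal $\nu$. Replacing $e_j$ by a continuous function $e$ therefore changes the left side of (A.6) by at most $\|f\|_\infty\|e_j-e\|_{L^1(\nu)}$, uniformly in $n$ and also for $\Gamma$. Continuous functions are dense in $L^1(\nu)$, so we may pass to the limit:
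$$\int e_j(y)f(z)\,d\Gamma=-\frac1d\int f\,d\sigma_j .$$
Disintegrate $\Gamma(dy,dz)=\nu(dy)K(y,dz)$. The last identity says that $\sigma_jK=-\sigma_j/d$. The kernel $\Phi$ defined by (A.5) has the required properties. ∎

### A.6 Proof of Theorem 7

*Construction.* Choose distinct points $y_0,\dots,y_d\in[0,1]$. Use the formulation of Section 3.2 with $D=\mathbf 1\{p>q\}$, but draw the key uniformly from the $d$ pairs $(y_0,y_j)$, $1\le j\le d$. By (A.2) and (A.3), this is a two-sample scheme with objective
$$\frac{\mathrm{TV}(P,Q)^2}{4d}\sum_{j=1}^d\|m(y_j)-m(y_0)\|^2 .$$
If the sum vanishes, the laws $\Phi(y_j,\cdot)$ coincide for $0\le j\le d$. Their common value gives mass at least $\alpha$ to each of $d+1$ points, so $\alpha\le1/(d+1)$. The scheme is therefore robust for every larger $\alpha$.

*Lower bounds.* Fix any $P\ne Q$. Apply Lemma 8 to the $d$ measures $(P-Q)R_j^{P,Q}$. Under the resulting $\frac1{d+1}$-honest adversary, a two-sample objective vanishes for the generator $Q$. It also vanishes for the generator $P$, so the scheme is not robust.

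For an arbitrary scheme, apply Lemma 8 to the $2d$ measures
$$PR_j^{P,Q}-PR_j^{P,P},\qquad QR_j^{P,Q}-PR_j^{P,P}.$$
Under the resulting $\frac1{2d+1}$-honest adversary, the generators $Q$ and $P$ produce the same list of feedback laws. Their objective values are equal. ∎

### A.7 Proof of Theorem 9

*The gradient.* Fix $D_t$ and $\Phi_t$, together with the key, the real samples, the latent vectors, the variables $T$, and the indices of the four perturbations. The law of these draws does not depend on the parameter $\theta$ at which $\ell$ is evaluated.

Each of $W_1,W_2$ is $\Lambda M$-Lipschitz in $\theta$ and occurs in two terms of (3.2). Also $|\partial_yk|\le\sqrt{2\pi/e}\,/b\le2/b$. Thus $\ell$ is $B$-Lipschitz in $\theta$.

The loss is differentiable at $\theta_t$ unless $D_t(G_{\theta_t}(z))+T\in\{0,1\}$ for one of the generated samples, and this event has probability zero. Dominated convergence, applied to difference quotients, lets us differentiate (4.1) under the expectation. This proves (6.1).

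We will use a standard observation. Suppose a nonnegative adapted process with deterministic $X_0$ satisfies $\mathbb E_tX_{t+1}\le X_t-a$ on $\{t<N\}$, where $a>0$. Summing up to time $\min(N,n)$ and letting $n\to\infty$ gives $\mathbb EN\le X_0/a$.

*Part 1.* Let $v_t=\hat\theta_t-\theta_t$. By the definition of $\hat\theta_t$, we have $F(\hat\theta_t)+\rho\|v_t\|^2\le F(\theta_t)$. Smoothness of $F_{D_t}$ and the choice of $D_t$ give
$$
\begin{aligned}
\langle\nabla F_{D_t}(\theta_t),v_t\rangle
&\le F_{D_t}(\hat\theta_t)-F_{D_t}(\theta_t)+\tfrac\rho2\|v_t\|^2\\
&\le F(\hat\theta_t)-F(\theta_t)+\xi+\tfrac\rho2\|v_t\|^2\\
&\le\xi-\tfrac\rho2\|v_t\|^2 .
\end{aligned}
$$
Use $\hat\theta_t$ as a candidate in the definition of $\hat F(\theta_{t+1})$. Since projection onto $\Theta$ is nonexpansive,
$$
\begin{aligned}
\mathbb E_t\hat F(\theta_{t+1})
&\le F(\hat\theta_t)+\rho\,\mathbb E_t\|v_t+\gamma g_t\|^2\\
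&\le\hat F(\theta_t)-\frac{\gamma\,c(\Phi_t)}4\big(s(\theta_t)^2-8\rho\xi\big)+\rho\gamma^2B^2 .
\end{aligned}
$$
On $\{t<N\}$, the expected decrease is at least
$$\frac{\gamma c_0\varepsilon^2}4-\rho\gamma^2B^2=\frac{c_0^2\varepsilon^4}{64\rho B^2}.$$
The bound follows because $0\le\hat F\le1/2$ on $\Theta$.

*Part 2.* Since $\xi=0$, we have $F_{D_t}\le F$ with equality at $\theta_t$. For $0<r\le1$, convexity of $F$ gives
$$F_{D_t}\big(\theta_t+r(\theta^*-\theta_t)\big)-F_{D_t}(\theta_t)\le r\big(F(\theta^*)-F(\theta_t)\big).$$
Dividing by $r$ and letting $r\downarrow0$ yields $\langle\nabla F_{D_t}(\theta_t),\theta_t-\theta^*\rangle\ge F(\theta_t)-F(\theta^*)$. On $\{t<N\}$, therefore,
$$
\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\gamma c_0\varepsilon+\gamma^2B^2=\|\theta_t-\theta^*\|^2-\frac{c_0^2\varepsilon^2}{B^2}.
$$
Applying the observation with $X_t=\|\theta_t-\theta^*\|^2$ completes the proof. ∎
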